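\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Cnxn}{{\C^{n\times n}}}
\newcommand{\cont}{{\mathcal C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rems}[thm]{Remarks}

\begin{document}

\title[Change of sign of Takagi vectors]{A short proof that Takagi vectors change sign\\ around a generic degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a continuous, complex symmetric, matrix valued function on the closed plane region bounded by a simple loop, with distinct and positive singular values along the loop. Dieci, Papini and Pugliese showed that, if the only degeneracy in the region is one generic coalescing of two singular values, then exactly the two associated Takagi vectors change sign along the loop. Likewise, the last vector changes sign if the smallest singular value stays simple and has a single, generic, zero. We give a short proof of this theorem, by comparing Rayleigh quotients at opposite points of a small circle. It needs no block diagonalization, no formula for the eigenvectors, and no winding number.
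\end{abstract}

\maketitle

\section{Introduction. Takagi vectors along a loop.}\label{Intro}

Every matrix $A=A^T\in\Cnxn$ has a \emph{Takagi factorization}
$$A=USU^T,\qquad U^*U=I,\qquad S=\diag(\sigma_1,\dots,\sigma_n),\quad \sigma_1\ge\dots\ge\sigma_n\ge0;$$
see \cite[Corollary 4.4.4]{HJ}. The $\sigma_l$ are the singular values of $A$, and we call the columns $u_l$ of $U$ its \emph{Takagi vectors}. A \emph{degeneracy} is the failure of one of the $n$ inequalities
\begin{equation}\label{strict}
\sigma_1>\sigma_2>\dots>\sigma_n>0 .
\end{equation}
In the absence of degeneracies, each $u_l$ is determined up to sign. Thus, when continued along a loop in parameter space, it returns either to itself or to its opposite.

For functions of two parameters, Dieci, Papini and Pugliese \cite[Theorem 2.6]{DPP} showed that a loop around a single generic degeneracy reverses the Takagi vectors involved in it; the precise statement is Theorem \ref{Main} below. Their method for locating degeneracies rests on this fact. For real symmetric matrices the phenomenon goes back to Herzberg and Longuet-Higgins \cite{HLH}, and losses of rank of general complex matrices have since been studied in \cite{DP24}.

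The proof in \cite{DPP} passes to a real symmetric matrix of double size and then invokes Theorems 2.8 and 3.3 of \cite{DP09}, where the actual work is done. The established route to such results has four steps:
\begin{itemize}
\item[(1)] split off a smooth $2\times2$ block, by the theorems of \cite{HS,Gi} or by a Riesz projector (see \cite[Section 3]{BP});
\item[(2)] solve the eigenproblem of this block explicitly;
\item[(3)] use transversality to follow the entries of the block, and with them the eigenvectors, around a small loop;
\item[(4)] deform the small loop into the given one.
\end{itemize}
One may trade (1) for a study of the limits of the eigenvectors along rays, such as the one made in \cite{BCMS} for affine families, but a $2\times2$ problem must still be solved and followed around the loop.

In this work we keep the doubling and step (4), and replace steps (1)--(3) with one observation. Take the eigenvectors at two opposite points of a small circle around the degeneracy, and project them on the eigenplane at the center. An estimate of Rayleigh quotients shows that the two projections are linearly independent. Their determinant changes sign when the points are exchanged, so the eigenvector cannot be chosen continuously on the circle. This argument treats coalescings and losses of rank at once, and it differentiates the matrix function at one point only.

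The idea of comparing eigenvectors at opposite points through an orientation is due to Lax \cite{Lax}. He used it for linear families, where the matrices at opposite points are exactly opposite. Testing against the unperturbed eigenspace is a standard device of perturbation theory, used for conical points in \cite{BCMS,BP}. Our contribution is the proof of Lemma \ref{Local}, which makes Lax's comparison work for nonlinear families directly from the growth of the eigenvalue gap.

The paper is organized in this way. Section \ref{Prelim} recalls the enlarged system and the meaning of ``generic'', and carries out step (4). Section \ref{Sign} gives the argument on opposite points and deduces the theorem.

\section{Enlarged system, generic points, continuation.}\label{Prelim}

Identify $p+iq\in\C^n$ with $\smat{p\\q}\in\R^{2n}$. If $A=B+iC$ with $B,C$ real, the real linear map $u\mapsto A\bar u$ has the symmetric matrix
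\begin{equation}\label{M}
M=\bmat{B&C\\C&-B},
\end{equation}
which is the one used in \cite{DPP}. From $A\bar U=US$ we get $A\bar u_l=\sigma_lu_l$ and $A\,\overline{iu_l}=-\sigma_l\,iu_l$. The vectors $u_l,iu_l$ form an orthonormal basis of $\R^{2n}$. Hence the ordered eigenvalues of $M$ are
\begin{equation}\label{spec}
\sigma_1\ge\dots\ge\sigma_n\ge-\sigma_n\ge\dots\ge-\sigma_1,
\end{equation}
and $u_l$ is a unit eigenvector for the $l$-th of them.

In the next definition and in the two lemmas, $M(x)$ is any real symmetric $N\times N$ matrix depending continuously on a point $x$ of a subset of $\R^2$. Its ordered eigenvalues $\lambda_1(x)\ge\dots\ge\lambda_N(x)$ are then continuous.

\begin{defn}\label{Generic}
Let $M$ be defined near $\xi$, and let $\lambda_j(\xi)=\lambda_{j+1}(\xi)$ have multiplicity exactly two. This coalescing is \emph{generic} if at least one of the following holds.
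\begin{itemize}
\item[(G1)] $M$ is differentiable at $\xi$, and there is $c>0$ such that, near $\xi$,
$$g(x):=\lambda_j(x)-\lambda_{j+1}(x)\ge c\,\|x-\xi\| .$$
\item[(G2)] Near $\xi$, the eigenspaces of $\lambda_j,\lambda_{j+1}$ together have a continuous orthonormal basis $Q(x)\in\R^{N\times2}$ such that, with $P=Q^TMQ$, the map $F=(P_{11}-P_{22},\,2P_{12})$ is differentiable at $\xi$ with invertible Jacobian.
\end{itemize}
\end{defn}

Condition (G2) expresses the definition of \cite{DP09}, adopted in \cite{DPP}: the curves $F_1=0$ and $F_2=0$ cross transversally. Condition (G1) is the double cone by which \cite{DPP} describes it; the same inequality defines conical intersections in \cite{BCMS}. Since $g=\|F\|$, (G2) implies (G1) whenever $M$ is differentiable at $\xi$. We list (G2) separately only because \cite{DPP} also admits functions that are merely continuous.

As in \cite{DPP}, a degeneracy of $A$ is called generic if the corresponding coalescing for \eqref{M} is generic. By \eqref{spec}, this is $\lambda_j=\lambda_{j+1}$ when $\sigma_j=\sigma_{j+1}$, and $\lambda_n=\lambda_{n+1}$ when $\sigma_n=0$.

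From now on, $\Gamma\subset\R^2$ is a simple closed curve, traversed once by the continuous parametrization $\gamma(t)$, $t\in[0,1]$. We write $D$ for the closed region bounded by $\Gamma$, and $\xi$ is an interior point of $D$. We use two textbook facts of topology.
\begin{itemize}
\item[(T1)] There is a homeomorphism $\Phi$ of the closed unit disk onto $D$ with $\Phi(e^{2\pi it})=\gamma(t)$. This is the Jordan--Sch\"onflies theorem \cite{Th}.
\item[(T2)] A continuous family of lines through $0$ in $\R^N$, parametrized by a convex subset of the plane, is spanned by a continuous unit vector, unique up to one overall sign. This is the lifting property of the covering $S^{N-1}\to\R P^{N-1}$ \cite[Propositions 1.33 and 1.34]{Ha}.
\end{itemize}

The following lemma is the usual deformation argument. Part (i) is the topological test of Longuet-Higgins \cite{LH}.

\begin{lem}\label{Global}
Let $M$ be continuous on $D$, and let $\lambda_l$ be simple on $D\setminus\{\xi\}$. Let $w(t)$, $t\in[0,1]$, be a continuous unit eigenvector of $M(\gamma(t))$ for $\lambda_l$, so that $w(1)=\pm w(0)$.
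\begin{itemize}
\item[(i)] If $\lambda_l$ is simple also at $\xi$, then $w(1)=w(0)$.
\item[(ii)] If $w(1)=w(0)$, then $\lambda_l$ has a continuous unit eigenvector on $D\setminus\{\xi\}$.
\end{itemize}
\end{lem}

\begin{proof}
Where $\lambda_l$ is simple its eigenline is continuous, since the orthogonal projector on it is $\prod_{m\ne l}(M-\lambda_mI)/(\lambda_l-\lambda_m)$. By (T1), we have polar coordinates on $D$ centered at $\xi$:
$$h(s,t)=\Phi\big((1-s)\Phi^{-1}(\xi)+se^{2\pi it}\big).$$
They identify $D\setminus\{\xi\}$ with $(0,1]\times[0,1]$, with the sides $t=0$ and $t=1$ glued together. By (T2), on this rectangle there is a continuous unit eigenvector $v(s,t)$ of $M(h(s,t))$ for $\lambda_l$, with $v(1,t)=w(t)$. The number $v(s,0)^Tv(s,1)=\pm1$ is continuous in $s$, so it always equals $w(0)^Tw(1)$.

In case (i) we can include $s=0$. There the eigenline, and hence $v(0,t)$, does not depend on $t$, so the number is $1$. In case (ii), $v$ agrees on the glued sides, and so it is a continuous function on $D\setminus\{\xi\}$.
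\end{proof}

\section{Opposite points and the change of sign.}\label{Sign}

Genericity enters only through the next result.

\begin{lem}\label{Local}
Let $\lambda_j$ and $\lambda_{j+1}$ have a generic coalescing at $\xi$. Then, for all sufficiently small $r>0$, neither of them has a continuous unit eigenvector on the circle $\|x-\xi\|=r$.
\end{lem}

\begin{proof}
Assume (G1) first. It is enough to treat $\lambda_j$, since replacing $M$ with $-M$ exchanges the roles of the two eigenvalues. Take $\xi=0$, put $\mu=\lambda_j(0)$, and let $\mathcal E$ be the plane $\ker(M(0)-\mu I)$. At each $x$, take any orthonormal eigenvectors $w_1(x),\dots,w_N(x)$ for $\lambda_1(x),\dots,\lambda_N(x)$. Below, $e$ is a unit vector in $\mathcal E$ and $r=\|x\|\to0$. All estimates are uniform in $e$, in the direction of $x$, and in the choice of eigenvectors.

For $l\ne j,j+1$, the difference $\lambda_l(x)-\mu$ stays away from $0$, and
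$$(\lambda_l(x)-\mu)\,e^Tw_l(x)=e^T\big(M(x)-M(0)\big)w_l(x)=O(r).$$
So $e^Tw_l(x)=O(r)$ for these $l$. Since $\sum_{l=1}^N(e^Tw_l(x))^2=1$, we obtain
\begin{align*}
e^TM(x)e-\lambda_{j+1}(x)&=\sum_{l=1}^N\big(\lambda_l(x)-\lambda_{j+1}(x)\big)\big(e^Tw_l(x)\big)^2\\
&=g(x)\big(e^Tw_j(x)\big)^2+O(r^2).
\end{align*}
Add this relation at $x$ and at $-x$. Differentiability gives $M(x)+M(-x)=2M(0)+o(r)$, and therefore
\begin{equation}\label{key}
g(x)\big(e^Tw_j(x)\big)^2+g(-x)\big(e^Tw_j(-x)\big)^2=\kappa(x)+o(r),
\end{equation}
where $\kappa(x)=2\mu-\lambda_{j+1}(x)-\lambda_{j+1}(-x)$ \emph{does not depend on $e$}.

Since $\mathcal E$ is a plane, some $e$ is orthogonal to $w_{j+1}(x)$. For this $e$ we have $(e^Tw_j(x))^2=1-O(r^2)$, so \eqref{key} and (G1) give $\kappa(x)\ge cr-o(r)$. Thus, for small $r$, the left side of \eqref{key} is positive for \emph{every} $e$. In other words, no unit vector of $\mathcal E$ is orthogonal to both $w_j(x)$ and $w_j(-x)$. If the columns of $E\in\R^{N\times2}$ are a basis of $\mathcal E$, this says that
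$$\delta(x):=\det\bmat{E^Tw_j(x)&E^Tw_j(-x)}\ne0\qquad\text{for }\|x\|=r .$$
But $\delta(-x)=-\delta(x)$. If $w_j$ were continuous on the circle, the intermediate value theorem would give a zero of $\delta$ on it. This proves the claim under (G1).

Under (G2), apply the above to $P-\frac12(\operatorname{tr}P)I=\frac12\smat{F_1&F_2\\F_2&-F_1}$, which satisfies (G1). A continuous unit eigenvector $w$ of $M$ for $\lambda_j$ or $\lambda_{j+1}$ would give one for this matrix, namely $Q^Tw$.
\end{proof}

We can now prove the theorem of Dieci, Papini and Pugliese.

\begin{thm}[{\cite[Theorem 2.6]{DPP}}]\label{Main}
Let $A=A^T\in\cont^k(\Omega,\Cnxn)$, $k\ge0$, where $\Omega\subset\R^2$ contains the closed region $D$ bounded by $\Gamma$, and let $\xi$ be interior to $D$. Suppose that \eqref{strict} holds on $\Gamma$, and let $A(\gamma(t))=U(t)S(t)U(t)^T$, $t\in[0,1]$, be a continuous Takagi factorization, with Takagi vectors $u_1(t),\dots,u_n(t)$.
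\begin{itemize}
\item[(a)] If the only degeneracy in $D$ is a generic coalescing $\sigma_j(\xi)=\sigma_{j+1}(\xi)$, then
$$u_j(1)=-u_j(0),\qquad u_{j+1}(1)=-u_{j+1}(0),\qquad u_l(1)=u_l(0)\ \text{ for } l\ne j,j+1 .$$
\item[(b)] If the only zero of $\sigma_n$ in $D$ is a generic one at $\xi$, and (when $n\ge2$) $\sigma_{n-1}>\sigma_n$ in $D$, then $u_n(1)=-u_n(0)$.
\end{itemize}
\end{thm}

\begin{proof}
Each $u_l(t)$ is a continuous unit eigenvector of the matrix \eqref{M} along $\Gamma$, for $\lambda_l=\sigma_l$. In case (a), if $l\ne j,j+1$, then $\lambda_l$ is simple on all of $D$ by \eqref{spec}, and Lemma \ref{Global}(i) gives $u_l(1)=u_l(0)$.

Now let $l\in\{j,j+1\}$ in case (a), or $l=n$ in case (b). By \eqref{spec}, $\lambda_l$ is simple on $D\setminus\{\xi\}$, and it takes part in a generic coalescing at $\xi$. If $u_l(1)=u_l(0)$, Lemma \ref{Global}(ii) gives a continuous unit eigenvector for $\lambda_l$ on every small circle around $\xi$, contrary to Lemma \ref{Local}. Hence $u_l(1)=-u_l(0)$.
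\end{proof}

\begin{rems}$\,$
\begin{itemize}
\item[(i)] By (T2) on $[0,1]$, each Takagi factorization at $t=0$ has exactly one continuous extension along $\Gamma$. So $U(t)$ is the same as the smooth factor of \cite{DPP}. As in that work, part (b) allows $\sigma_1,\dots,\sigma_{n-1}$ to coalesce among themselves inside $\Gamma$.

\item[(ii)] We have spelled out three conventions that are implicit in the statement of \cite{DPP}, and without which it would fail. First, $\Gamma$ encloses $\xi$; a loop bounding a region free of degeneracies changes no sign, by Lemma \ref{Global}(i). Second, $D\subset\Omega$. Otherwise, with $\zeta=x_1+ix_2$, take $n=1$, $A=\zeta(\zeta-1)$, $\Omega=\{|\zeta|\le2,\ |\zeta-1|\ge\frac12\}$ and $\Gamma=\{|\zeta|=2\}$; then $u_1=\sqrt{A/|A|}$ returns to itself. Third, in (a) no second degeneracy occurs at $\xi$ itself. Otherwise, take the direct sum of $\smat{3+x_1&x_2\\x_2&3-x_1}$ and $\zeta$ on the unit disk, for which all three vectors change sign.

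\item[(iii)] Some differentiability at $\xi$ has to be part of the meaning of ``generic'', even for $k=0$. For $n=1$ and $A(x)=\|x\|$, the eigenvalues $\pm\|x\|$ of \eqref{M} form an exact double cone, yet $u_1\equiv1$.
\end{itemize}
\end{rems}

\section{Conclusions}

We gave a self-contained proof of the rule of \cite{DPP} for the signs of the Takagi vectors along a loop around one generic degeneracy. Besides the existence of the factorization and elementary linear algebra, it relies only on the general facts (T1) and (T2). The analysis at the degeneracy, previously delegated to the theory of \cite{DP09}, reduces to the estimate \eqref{key} and to the fact that a continuous odd function on a circle has a zero.

\end{document}
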